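# DISTRIBUTION-FREE LEARNING OF SEPARABLE PATTERNS AT THE OPTIMAL RATE WITH BOUNDED STORAGE

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction.

The attraction of the method of Robbins and Monro [17] for pattern classification is that each pattern may be forgotten once it has been used. Fukamichi [11] proved that such a scheme approaches the set of correct threshold elements almost surely, when the patterns are bounded and separable with a margin. The known rates for schemes of this kind deteriorate with the margin (Novikoff [15]), and those for cutting plane methods with the number of digits in the patterns (Maass and Turán [14]). In contrast, a learner who keeps all $n$ patterns of dimension $r$ attains an error of order $r/n$ for every separable distribution (Hanneke [12], Bousquet et al. [4]). No learner can guarantee less (Ehrenfeucht et al. [8]).

In this paper we show that the rate $r/n$ can be attained with storage which does not grow with $n$. We assume only that the patterns are independent, identically distributed and linearly separable. No margin, bound or moment is required. Put $\ell=\log_2 2r$. We construct three procedures which read each pattern once and whose expected errors after $n$ patterns, for every $n$, are as follows.

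(i) Storing $O(r^2)$ real numbers, a single threshold element has error at most $(Cr)^{r+4}/n$.

(ii) Storing $O(r^4\ell^3)$ real numbers, a single threshold element has error at most $Cr^3\ell^3/n$.

(iii) Storing $O(r^4\ell^5)$ real numbers, a weighted vote of $O(\ell)$ threshold elements has error at most $Cr/n$.

All constants are absolute. The last bound is minimax optimal up to the constant, even among learners with unlimited storage. Only patterns, weight vectors and counters are stored, and nothing is encoded in the digits of a real number. We make no claim about computing time.

Learning with a bounded number of stored examples was studied by Floyd [9] and by Ameur et al. [1]. The method of [1] covers threshold elements, but the dimension enters its sample size as an exponent. In the multi-pass methods for linear programming of Chan and Chen [5] and Assadi et al. [2], either the storage or the number of passes grows with the number of constraints. Lower bounds for subquadratic storage, in other models of access to the data, are given by Dagan et al. [7] and Yu and Blanchard [21]. To our knowledge, no distribution-free rate $O(1/n)$ was known for general fixed $r$ with storage independent of $n$.

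Several ingredients are borrowed. Passing to the hyperplane of a violated constraint is due to Seidel [19], and retaining violated constraints through a recursion to Clarkson [6]. Hypotheses are combined by Radon and Helly type arguments in Kamp et al. [13] and in [4], and by filtering and voting in Schapire [18] and Simon [20]. There are two new points. One is a descent through hyperplanes which uses fresh patterns where Seidel's method rereads old ones. The other is that this descent lets a recursion of Clarkson's type be cut off at depth $O(r)$, whatever the accuracy.

Section 2 collects notations and lemmas. Sections 3, 4 and 5 give the three algorithms for a pre-assigned accuracy, and Section 6 removes the need to assign it.

## § 2. Preliminaries and notations.

Let $E_r$ be the real $r$-dimensional space. An input $\xi$ with label $y=\pm1$ is represented by the pattern $X=y\xi$, so that a vector $a$ classifies it correctly when $a\cdot X>0$. The patterns $X_1,X_2,\dots$ are independent with a common distribution $P$ on $E_r$. We fix $\theta>0$ and put, for a finite set $G$ of patterns,

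$$V(a)=\{x: a\cdot x<\theta\},\qquad e(a)=P(V(a)),$$

$$H(x)=\{a: a\cdot x=\theta\},\qquad S(G)=\{a: a\cdot x\ge\theta\ \text{ for all } x\in G\}.$$

We call $e(a)$ the error of $a$. It is at least the probability of misclassification. Except in Section 3, we use the following assumption.

**ASSUMPTION 2.1.** There is a vector $a^*$ such that $a^*\cdot X>0$ a. s.

A finite set $G$ is called *admissible* if $a^*\cdot x>0$ for all $x\in G$. Every finite set of observed patterns is a. s. admissible. For admissible $G$ and any $\varepsilon>0$ we have

$$(2.1)\qquad ta^*\in S(G)\quad\text{and}\quad e(ta^*)\le\varepsilon\quad\text{for all large } t.$$

To *read* a pattern means to take the next unused $X_n$, so it is independent of everything done before. The *storage* of a procedure is the largest number of real numbers which it keeps between two readings. The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants. We put $q=1+1/r$.

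The first lemma is Chernoff's inequality.

**LEMMA 2.1.** *Let $N$ be binomial with parameters $m,p$, and let $u>0$ and $t=(1+\frac1{2r})um$. If $p\le u$, then $\Pr\{N>t\}\le \exp(-um/16r^2)$. If $p\ge qu$, the same bound holds for $\Pr\{N\le t\}$.*

Next, let $W\subset E_r$, $0<\eta\le w$ and $\lambda\ge1$, and put $d=r\log_2(2w/\eta)+\lambda$. We define a set $\mathrm{Net}(W,w,\eta)$ as follows. If $\eta\ge1$, it is empty. Otherwise we read $\lfloor C_0d/\eta\rfloor$ patterns and keep those which lie in $W$, up to the first $\lfloor C_0dw/\eta\rfloor$ of them.

**LEMMA 2.2.** *There is an absolute constant $C_0$ with the following property. If $P(W)\le w$ and $G=\mathrm{Net}(W,w,\eta)$, then with probability at least $1-2e^{-\lambda}$,*

$$P(V(a)\cap W)\le\eta\quad\text{for all } a\in S(G).$$

PROOF. We may suppose that $p=P(W)>\eta$. The sets $V(a)$ have Vapnik–Chervonenkis dimension at most $r+1$. Hence, by Blumer et al. [3], there is an absolute $c\ge1$ with this property: under any distribution and for $0<\eta'<1$, any $c(r\log_2(2/\eta')+\lambda)/\eta'$ or more independent patterns meet every $V(a)$ of probability greater than $\eta'$, except with probability $e^{-\lambda}$.

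Apply this to $P(\cdot\mid W)$ with $\eta'=\eta/p$. It shows that the first $s=\lceil cdp/\eta\rceil$ patterns falling in $W$ suffice. Take $C_0=16c$. Then there is room to keep $s$ patterns, and the expected number of patterns read in $W$ is at least $\max(4s,8\lambda)$. By Chernoff's inequality, fewer than $s$ appear with probability at most $e^{-\lambda}$. ∎

The next lemma and its proof are those of [4], restricted to a subset of the patterns.

**LEMMA 2.3.** *Let Assumption 2.1 hold, and let $U\subset E_r$, $0<\varepsilon<1$ and $m=2r\lceil10/\varepsilon\rceil$. Let $G$ consist of those of $X_1,\dots,X_m$ which lie in $U$, and let $g$ be the point of least norm in $S(G)$. Then $P(V(g)\cap U)\le\varepsilon$ with probability at least $1-e^{-8r}$.*

PROOF. By the Kuhn–Tucker conditions and Carathéodory's theorem, $g$ is the point of least norm in $S(G')$ for some $G'\subset G$ with at most $r$ elements. Cut the sample into $2r$ equal blocks. For a set $I$ of $r$ blocks, let $g_I$ be defined like $g$ from these blocks alone. Then $g=g_I$ for some $I$, and for this $I$ none of the other $m/2$ patterns lies in $V(g_I)\cap U$. For each fixed $I$, the probability that this happens while $P(V(g_I)\cap U)>\varepsilon$ is at most $e^{-\varepsilon m/2}\le e^{-10r}$. There are at most $4^r$ sets $I$. ∎

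The last lemma is the centerpoint theorem of Rado [16].

**LEMMA 2.4.** *Let $a_1,\dots,a_T\in E_r$, where $T=(r+1)\kappa$. Their convex hull contains a point $z$ such that every closed half-space containing $z$ contains $a_i$ for at least $\kappa$ indices $i$.*

We call the point of least norm with this property *the centerpoint*. By considering $\{a:a\cdot x\le z\cdot x\}$, we see that

$$(2.4)\qquad\text{every } x\in V(z) \text{ lies in } V(a_i) \text{ for at least } \kappa \text{ indices } i.$$

## § 3. Search algorithm on hyperplanes.

Let $L$ be an affine subspace of $E_r$, let $G$ be a finite set, and let $\varepsilon>0$. We look for a point of $L\cap S(G)$ with small error. Fix an integer $\lambda\ge1$. When $j=\dim L\ge1$, put for $i\ge0$

$$(3.1)\qquad \varepsilon_i=2^iq\varepsilon,\quad u_i=q^{2j-2}\varepsilon_i,\quad R_i=50r(\lambda+i+2),\quad m_i=\lceil32r^2R_i/\varepsilon_i\rceil .$$

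The procedure $\mathrm{Search}(L,G,\varepsilon)$ is defined recursively.

If $L\cap S(G)$ is empty, it reports failure. Otherwise it takes for $a$ the point of least norm in this set, and returns $a$ at once if $j=0$. If $j\ge1$, it goes through the *stages* $i\ge0$ with $\varepsilon_i<1$ in decreasing order of $i$, and then returns $a$. Stage $i$ consists of at most $R_i$ *trials* of the following form.

(a) Read $m_i$ patterns, and let $x$ be the first of them in $V(a)$.

(b) Compute $c=\mathrm{Search}(L\cap H(x),G,\varepsilon_i)$.

(c) Read $m_i$ more patterns, and *accept* $c$ if at most $(1+\frac1{2r})u_im_i$ of them lie in $V(c)$.

A trial is abandoned if there is no $x$ in (a), or if (b) reports failure. The first accepted $c$ replaces $a$ and ends the stage.

The current point $a$ always lies in $L\cap S(G)$. Since $a\notin H(x)$, the set $L\cap H(x)$ is empty or has dimension $j-1$.

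The following theorem requires no assumption on $P$.

**THEOREM 3.1.** *Suppose that some $b\in S(G)$ has $e(b)\le\varepsilon$. Then $\mathrm{Search}(E_r,G,\varepsilon)$ returns a point $a\in S(G)$, and $e(a)\le8\varepsilon$ with probability at least $1-e^{-\lambda}$. It reads at most $(C_1r\lambda)^{r+4}/\varepsilon$ patterns, where $C_1$ is an absolute constant, and its storage apart from $G$ is $O(r^2)$.*

PROOF. We prove the following by induction on $j=\dim L$.

(3.2) *If $b\in L\cap S(G)$ and $e(b)\le\varepsilon$, then the output satisfies $e(a)\le q^{2j}\varepsilon$ with probability at least $1-e^{-\lambda}$.*

Since $q^{2r}<7.5$, this gives the first assertion. For $j=0$ the output is $b$.

Let $j\ge1$. Call stage $i$ *good* if $e(a)\le qu_i$ at its end. We have $qu_0=q^{2j}\varepsilon$. If there is no stage, then $qu_0\ge\varepsilon_0\ge1$ and (3.2) is trivial. At the start of the first stage $i$ we have $\varepsilon_{i+1}\ge1$, and hence

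$$(3.3)\qquad e(a)\le qu_{i+1}\le15\varepsilon_i .$$

The same inequality holds at the start of any stage which follows a good one. We shall show that, given (3.3), stage $i$ fails to be good with probability at most $2e^{-(\lambda+i+2)}$. The sum of these bounds is less than $e^{-\lambda}$, so (3.2) will follow.

A stage can fail in two ways. The first is that a point $c$ with $e(c)>qu_i$ is accepted. By Lemma 2.1 this has probability at most $R_ie^{-2R_i}\le e^{-(\lambda+i+2)}$.

The second is that $e(a)>qu_i$ at the start and no point is accepted. Suppose therefore that $e(a)>qu_i\ge\varepsilon_i$, and put

$$U=V(a)\setminus V(b),\qquad s=\varepsilon_i-\varepsilon .$$

Then $P(U)>s\ge\varepsilon_i/(r+1)$. Consider the segment

$$a(t)=(1-t)a+tb,\qquad 0\le t\le1,$$

which lies in $L\cap S(G)$. For each $x\in U$ there is a unique $\tau(x)\in(0,1]$ with $a(\tau(x))\in H(x)$. Moreover, $x\in V(a(t))$ if and only if $t<\tau(x)$. A pattern outside $V(a)\cup V(b)$ is outside every $V(a(t))$. Hence

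$$(3.4)\qquad e(a(t))\le\varepsilon+\psi(t),\qquad\text{where }\ \psi(t)=P\{x\in U:\tau(x)>t\}.$$

The function $\psi$ is non-increasing and right continuous, with $\psi(0)>s$ and $\psi(1)=0$. Let $t_0>0$ be the least $t$ with $\psi(t)\le s$, and let $U'=\{x\in U:\tau(x)\ge t_0\}$. Then

$$(3.5)\qquad P(U')=\lim_{t\uparrow t_0}\psi(t)\ge s .$$

By (3.4), for every $x\in U'$ the set $L\cap H(x)\cap S(G)$ contains a point of error at most $\varepsilon+s=\varepsilon_i$, namely $a(\tau(x))$.

Now consider one trial. Since $e(a)>\varepsilon_i$, step (a) finds a pattern with probability at least $0.99$. This pattern has the distribution $P(\cdot\mid V(a))$. By (3.3) and (3.5), it lies in $U'$ with probability at least $1/30r$. In that case the induction hypothesis gives $e(c)\le u_i$ with probability at least $1-e^{-1}$. By Lemma 2.1, such a point is accepted with probability at least $0.99$.

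Thus each trial leads to an acceptance with probability at least $1/50r$. All $R_i$ trials fail with probability at most $e^{-(\lambda+i+2)}$, and (3.2) is proved.

We next show that a call in dimension $j$ reads at most $A_j/\varepsilon$ patterns, for suitable $A_j$ with $A_0=0$. Stage $i$ reads at most

$$R_i\Big(2m_i+\frac{A_{j-1}}{\varepsilon_i}\Big)\le\frac{R_iA_{j-1}+66r^2R_i^2}{2^i\varepsilon}$$

patterns, and $R_i\le150r\lambda(i+1)$. Summing over $i$, we may take

$$(3.6)\qquad A_j=600r\lambda A_{j-1}+Cr^4\lambda^2 .$$

This gives $A_r\le(C_1r\lambda)^{r+4}$.

Finally, at most $r+1$ calls are open at any time. Each holds the vectors $a,x,c$ and a bounded number of counters, and the patterns $x$ of the open calls determine the subspaces. The storage is therefore $O(r^2)$. ∎

## § 4. Refinement algorithm by centerpoints.

The factor $(C_1r\lambda)^{r+4}$ in Theorem 3.1 is large, but it does not depend on $\varepsilon$. In this section we obtain a point of error $\varepsilon$ from $T$ points of error $T^2\varepsilon$. Together these cost $T$ times less than a direct search, so $O(r)$ repetitions of the step will absorb the factor.

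Let $\kappa$ be the least positive integer with $2^{\kappa-1}\ge((r+1)\kappa)^3$, and put $T=(r+1)\kappa$. Then

$$(4.1)\qquad\kappa=O(\ell),\qquad T^3\le2^{\kappa-1}<2T^3 .$$

The same integer $\lambda$, to be chosen below, is used in every call of Search and Net in this section.

Put $\mathrm{Refine}_0(G,\varepsilon)=\mathrm{Search}(E_r,G,\varepsilon/8)$. For $h\ge1$ we define $\mathrm{Refine}_h(G,\varepsilon)$ as follows. If $\varepsilon\ge1$, it returns the point of least norm in $S(G)$. Otherwise put

$$\eta_k=2^{-k}T^2\varepsilon,\qquad k=0,1,\dots,\kappa-1,$$

and perform the following *round* for $i=1,\dots,T$. Here $N_i(x)$ is the number of indices $j<i$ with $x\in V(a_j)$.

(a) For $k=1,\dots,\kappa-1$, collect $G_{ik}=\mathrm{Net}(\{N_i=k\},\,2T\eta_k,\,\eta_k)$.

(b) Compute $a_i=\mathrm{Refine}_{h-1}\big(G\cup\bigcup_kG_{ik},\ \eta_0\big)$.

(c) Erase the sets $G_{ik}$.

The output is the centerpoint of $a_1,\dots,a_T$.

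Let $D=C_2r$ for a large absolute integer $C_2$, and let

$$(4.2)\qquad\lambda=\lceil D\log(2\kappa T)\rceil+6r .$$

We write Refine for $\mathrm{Refine}_D$.

**THEOREM 4.1.** *Let Assumption 2.1 hold, and let $G$ be admissible and $\varepsilon>0$. Then $\mathrm{Refine}(G,\varepsilon)$ returns a point $a\in S(G)$, and $e(a)\le\varepsilon$ with probability at least $1-e^{-6r}$. It reads $O(r^3\ell^3/\varepsilon)$ patterns, and its storage apart from $G$ is $O(r^4\ell^3)$.*

PROOF. All sets occurring in the recursion are a. s. admissible. Since $S(G)$ is convex, induction on $h$ shows that the output of $\mathrm{Refine}_h(G,\varepsilon)$ lies in $S(G)$. We show, again by induction, that its error exceeds $\varepsilon$ with probability at most

$$\beta_h=(2\kappa T)^he^{-\lambda}.$$

For $h=0$ this follows from (2.1) and Theorem 3.1. Let $h\ge1$ and $\varepsilon<1$. Call round $i$ *good* if

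$$(4.3)\qquad P(V(a_i)\cap\{N_i=k\})\le\eta_k\qquad\text{for } k=0,1,\dots,\kappa-1 .$$

If $N_i(x)\ge k\ge1$, there is a round $j<i$ with $x\in V(a_j)$ and $N_j(x)=k-1$. Hence, if all rounds before $i$ are good,

$$(4.4)\qquad P\{N_i\ge k\}\le T\eta_{k-1}\qquad\text{for } k=1,\dots,\kappa .$$

Since $T\eta_{k-1}=2T\eta_k$, Lemma 2.2 then applies to each $G_{ik}$. As $a_i\in S(G_{ik})$, it yields (4.3) for $k\ge1$. The induction hypothesis yields $e(a_i)\le\eta_0$, which gives (4.3) for $k=0$. Thus the probability that some round is not good is at most

$$T\big(\beta_{h-1}+2(\kappa-1)e^{-\lambda}\big)\le\beta_h .$$

If all rounds are good, (4.4) holds also for $i=T+1$. By (2.4) and (4.1), the centerpoint $z$ then satisfies

$$e(z)\le P\{N_{T+1}\ge\kappa\}\le T\eta_{\kappa-1}=2^{1-\kappa}T^3\varepsilon\le\varepsilon .$$

This completes the induction, and $\beta_D\le e^{-6r}$ by (4.2).

We next find $B_h$ such that $\mathrm{Refine}_h(G,\varepsilon)$ reads at most $B_h/\varepsilon$ patterns. We may take $B_0=8(C_1r\lambda)^{r+4}$. Every Net has $d=r\log_24T+\lambda$, and $\eta_{\kappa-1}>\varepsilon/2T$ by (4.1). In one round, therefore, step (a) reads at most $4C_0dT/\varepsilon$ patterns and step (b) at most $B_{h-1}/T^2\varepsilon$. So we may take $B_h=B_{h-1}/T+4C_0dT^2$, which gives

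$$(4.25)\qquad B_D\le B_0T^{-D}+8C_0dT^2 .$$

By (4.2) we have $\lambda\le CC_2r^2$, and so $B_0\le(CC_2r^3)^{5r}$, with $C$ independent of $C_2$. On the other hand, $T^D\ge(r+1)^{C_2r}$. We can therefore fix the absolute constant $C_2$ so that $B_0\le T^D$ for every $r$. Then $\lambda$, $d$ and $T$ are all $O(r\ell)$, and $B_D=O(r^3\ell^3)$.

Each of the $D$ open calls with $h\ge1$ holds at most $2C_0dT\kappa=O(r^2\ell^3)$ patterns of its own, at most $T$ weight vectors and a bounded number of counters. The sets of the enclosing calls need not be copied. Together with the storage of Search, this makes $O(r^4\ell^3)$ numbers. ∎

## § 5. Voting algorithm with the optimal number of patterns.

We now reduce the factor $r^3\ell^3$ to $r$. We first find a few rough threshold elements which seldom all err together. The patterns on which at least one of them errs are rare enough to be stored, and a last element is fitted to these.

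Let $J$ be the least positive integer with $2^J\ge r^2\ell^4$. Then $J=O(\ell)$, $J+1\le6r$ and $2^J\le2r^2\ell^4$. For $0<\varepsilon<1$ put $v=2^J\varepsilon$. The procedure $\mathrm{Vote}(\varepsilon)$ is as follows.

(a) Compute $b_0=\mathrm{Refine}(\emptyset,v)$.

(b) For $i=1,\dots,J$, put $W_i=V(b_0)\cap\dots\cap V(b_{i-1})$. Collect $G_i=\mathrm{Net}(W_i,2^{1-i}v,2^{-i}v)$ with $\lambda=6r$, compute $b_i=\mathrm{Refine}(G_i,v)$, and erase $G_i$.

(c) Put $U=V(b_0)\cup\dots\cup V(b_J)$. Read $m=2r\lceil10/\varepsilon\rceil$ patterns, and keep those in $U$, up to the first $\lceil2(J+1)vm\rceil$ of them. Call this set $G$, and let $g$ be the point of least norm in $S(G)$.

The output is the weighted vote

$$(5.1)\qquad f(x)=J\operatorname{sign}(g\cdot x)+\sum_{i=0}^J\operatorname{sign}(b_i\cdot x),$$

where sign takes the values $-1,0,1$. An input $\xi$ is classified by the sign of $f(\xi)$. Since $f$ is odd, the error of this rule, with ties counted as errors, is $P\{f\le0\}$.

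**THEOREM 5.1.** *Under Assumption 2.1, the output of $\mathrm{Vote}(\varepsilon)$ has error at most $2\varepsilon$ with probability at least $1-e^{-3r}$. The procedure reads $O(r/\varepsilon)$ patterns, and its storage is $O(r^4\ell^5)$.*

PROOF. Define $W_{J+1}=V(b_0)\cap\dots\cap V(b_J)$, and apply Theorem 4.1 and Lemma 2.2 successively. Except with probability $(3J+1)e^{-6r}$, we obtain

$$(5.2)\qquad e(b_i)\le v,\qquad P(W_{i+1})\le2^{-i}v\qquad\text{for } i=0,\dots,J .$$

In particular, $P(W_{J+1})\le\varepsilon$ and $P(U)\le(J+1)v$.

Given (5.2), Chernoff's inequality shows that step (c) keeps all the patterns it reads in $U$, except with probability $\exp(-(J+1)vm/3)\le e^{-6r}$. By Lemma 2.3, apart from a further probability $e^{-8r}$, we then have

$$(5.3)\qquad P(V(g)\cap U)\le\varepsilon .$$

The total exceptional probability is at most $18re^{-6r}\le e^{-3r}$.

If $x\notin U$, then every $b_i\cdot x$ is positive, and $f(x)\ge(J+1)-J>0$. If $x\notin W_{J+1}$ and $x\notin V(g)$, then $g\cdot x$ and at least one $b_i\cdot x$ are positive, and $f(x)\ge J+1-J>0$. Hence

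$$\{f\le0\}\subset W_{J+1}\cup(V(g)\cap U),$$

and the error is at most $2\varepsilon$ by (5.2) and (5.3).

The calls of Refine read $O((J+1)r^3\ell^3/v)=O(r/\varepsilon)$ patterns. The Nets have $d=8r$, so they read at most $\sum_{i\le J}8C_0r2^i/v\le16C_0r/\varepsilon$ patterns. Step (c) reads at most $22r/\varepsilon$.

Each $G_i$ has $O(r)$ elements, and $G$ has $O(J2^Jr)=O(r^3\ell^5)$ elements. Together with Theorem 4.1, this gives the bound on the storage. ∎

**COROLLARY 5.1.** *Let Assumption 2.1 hold, let $0<\varepsilon,\delta<1$, and put $r'=r+\lceil\log(1/\delta)\rceil$. A weighted vote of threshold elements having error at most $\varepsilon$ with probability at least $1-\delta$ can be found from $O(r'/\varepsilon)$ patterns, each read once, with storage $O(r'^4\log^5r')$.*

PROOF. Append zero coordinates so that the patterns lie in $E_{r'}$, and apply $\mathrm{Vote}(\varepsilon/2)$. ∎

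For $r\ge2$ and small $\varepsilon,\delta$, every learner needs a number of patterns of order $(r+\log(1/\delta))/\varepsilon$ for some separable distribution [8]. Thus the sample size in Corollary 5.1 is optimal up to a constant factor.

## § 6. Algorithms without a pre-assigned accuracy.

Suppose that, for each $\varepsilon\in(0,1)$, a procedure reads at most $A/\varepsilon$ patterns and returns a rule which has error at most $\varepsilon$ with probability at least $7/8$. Here $A$ is an integer. Under Assumption 2.1, this is true of each of

$$(6.1)\qquad\mathrm{Search}(E_r,\emptyset,\varepsilon/8)\ \text{ with }\lambda=3,\qquad\mathrm{Refine}(\emptyset,\varepsilon),\qquad\mathrm{Vote}(\varepsilon/2),$$

with $A\le(Cr)^{r+4}$, $A=O(r^3\ell^3)$ and $A=O(r)$, respectively.

We divide the sequence of patterns into *epochs*, the $k$-th of length $(A+1)2^k$, for $k=1,2,\dots$. The first $A2^k$ patterns of epoch $k$ are given to the procedure with $\varepsilon=2^{-k}$. Its output replaces the rule in use if it errs on at most $8$ of the remaining $2^k$ patterns. (A single element $a$ errs on $x$ when $x\in V(a)$.) We start with the zero vector. Let $\mathcal E_n$ be the error of the rule in use after $n$ patterns.

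**THEOREM 6.1.** *Under Assumption 2.1, for each of the three procedures (6.1), we have*

$$(6.2)\qquad E\{\mathcal E_n\}\le\frac{72(A+1)}{n}\quad\text{for all } n\ge1,\qquad\lim_{n\to\infty}\mathcal E_n=0\quad\text{a. s.}$$

*The storage is $O(r^2)$, $O(r^4\ell^3)$ and $O(r^4\ell^5)$, respectively. In particular, statements (i)–(iii) of Section 1 hold.*

PROOF. Let $Y_k$ be the error of the rule in use after epoch $k$, with $Y_0=1$. Let $u$ be the error of the output in epoch $k$, and put $m=2^k$.

If $u\le1/m$, Markov's inequality shows that the output is rejected with probability at most $1/9$. Rejection therefore has probability at most $1/8+1/9<1/4$, and it is independent of the earlier epochs. On the other hand, for every $u\in[0,1]$,

$$u\sum_{j\le8}\binom mju^j(1-u)^{m-j}=\sum_{j\le8}\frac{j+1}{m+1}\binom{m+1}{j+1}u^{j+1}(1-u)^{m-j}\le\frac9m .$$

The left-hand side is $u$ times the conditional probability of acceptance. Consequently

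$$(6.3)\qquad E\{Y_k\}\le\tfrac14E\{Y_{k-1}\}+9\cdot2^{-k},$$

and $E\{Y_k\}\le18\cdot2^{-k}$ by induction.

If exactly $k$ epochs are complete after $n$ patterns, then $\mathcal E_n=Y_k$ and $n<(A+1)2^{k+2}$. This gives the first part of (6.2). The second part follows from $\sum_kE\{Y_k\}<\infty$. The only additional storage is one rule and a bounded number of counters. ∎

REMARK 1. The procedures do not depend on infinite precision. Let $\theta=1$, and let the patterns be integer vectors with entries of at most $b$ bits. The points of least norm in the sets $L\cap S(G)$ then have length polynomial in $r$ and $b$. A centerpoint of rational points is rational. By the sign-preserving rounding of Frank and Tardos [10], it can be replaced by a vector of length polynomial in $r$ and $b$ whose set $V$ contains the same $b$-bit patterns. The proofs are unaffected. The storage becomes a polynomial in $r$ and $b$ plus $O(r\log(2rn))$ bits for the counters, and the error bounds remain independent of $b$.

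REMARK 2. Two questions remain open here. We do not know whether a single threshold element can attain the error $O(r/n)$ with bounded storage, nor whether storage $O(r^2)$ suffices for that error.
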